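# When Can a Risk Averse POMDP Be Simplified? An Exact Criterion and the Optimal Size of the Observation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a partially observable Markov decision process (POMDP) can save time by replacing its observation model with a cheaper one. Pariente and Indelman bounded the effect of such a replacement on the conditional value at risk (CVaR) of the sum of belief costs. We determine which replacements are safe and how small a safe model can be.

First, two observation models with finitely many inputs give nearly the same optimal CVaR in every task of horizon $T$ if and only if $T\eta$ is small. Here $\eta$ is a one-step discrepancy that involves no belief transition density. There is one such discrepancy for belief costs and a smaller one for realized costs.

Second, suppose the likelihood depends smoothly on a $d$-dimensional feature of the observation, whose distribution is arbitrary. Then $K$ symbols give an error per step of order $\sqrt T K^{-2/d}$ for realized costs and $\sqrt T K^{-1/d}$ for belief costs, with polylogarithmic dependence on the risk level. Both rates are optimal. Thus about $T^{d/4}$ symbols are needed in the first case and $T^{d/2}$ in the second: measuring risk on beliefs squares the size of the model.

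## 1 Introduction

The observation model is often the most expensive part of a POMDP. Its evaluation dominates the belief update, and the number of observations is the branching factor of the planning tree. One would like to build a small substitute offline, once for a given sensor, and use it for any dynamics and costs. For a risk averse agent, the substitute must also preserve the tail of the return.

CVaR [Rockafellar and Uryasev, 2000] is the standard coherent measure of that tail. Under partial observability it can be applied to two returns. One is the sum of the costs actually incurred, as in the MDP literature [Chow et al., 2015]. The other is the sum of their expectations under the current beliefs, as in Pariente and Indelman [2024]. The two have the same mean, but we will see that they tolerate very different amounts of simplification.

Simplified observation models were analyzed for expected returns by Lev-Yehudi et al. [2024]. Pariente and Indelman [2024] treated CVaR by adding up total variation (TV) distances between belief transition models, and noted the difficulty of computing these models. They later applied this approach to action elimination [Pariente and Indelman, 2026]. Kara et al. [2024] and Demirci et al. [2025] bounded the loss in expected cost caused by quantizing observations, to first order in the diameter of the bins. These are all sufficient conditions. They leave open which discrepancy actually governs the error, and how many symbols are required.

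The closest work outside planning is the comparison of statistical experiments [Blackwell, 1953; Le Cam, 1986], from which we take the idea of simulating one sensor by another. Carter [2002] and Mariucci [2015] compared $T$ independent samples from a smooth density on an interval with their counts in $K$ bins. For a uniform base measure their bound is of order $\sqrt T K^{-3/2}$. For channels with $d+1$ inputs, the worst-case loss of mutual information under optimal quantization is of order $K^{-2/d}$ [Tal, 2017; Kartowsky and Tal, 2019]. That result concerns a single functional of the channel.

The contributions of this paper are:

- A necessary and sufficient condition for a simplified observation model to be safe over horizon $T$, for each of the two returns (Theorem 4.2).
- A quantization theorem for arbitrary probability measures, in which the bias is the square of the usual quantization error in both directions (Theorem 5.1).
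- Matching upper and lower bounds, in $T$ and $K$, on the error of the best $K$-symbol model (Theorems 5.2 and 5.3).

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

All spaces are standard Borel. We separate a POMDP into a sensor and a task.

A *sensor* $O$ is a Markov kernel from a set of inputs $S$ to an observation space $Z$. We write $O_s$ for the law of the observation under input $s$, and $O_sG$ for its image under a further kernel $G$.

A *task* of horizon $T$ consists of state and action spaces, an initial law, transition kernels that may depend on time, costs $c_t(x,a)\in[0,1]$, and two functions $s(x)\in S$ and $u(x)$ of the state. At step $t=1,\dots,T$ the agent sees $z_t\sim O_{s(x_t)}$ and $u(x_t)$, and then chooses $a_t$. The side observation $u$ represents any other sensors, which are not simplified. In the usual POMDP, $s$ is the identity and $u$ is constant.

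Policies may use the history and private randomness. Let $\mathcal F_t$ be generated by the observations and actions up to step $t$. The belief is the law of $x_t$ given $\mathcal F_t$. Conditioning also on the private randomness does not change it. The *realized return* and the *belief return* are

$$R^{\mathrm r}=\sum_{t=1}^T c_t(x_t,a_t),\qquad R^{\mathrm b}=\sum_{t=1}^T \mathbb E[c_t(x_t,a_t)\mid\mathcal F_t].$$

### 2.2 Conditional Value-at-Risk

For $\alpha\in(0,1]$ and a random variable $Y\in[0,T]$, we use the standard representations

$$\mathrm{CVaR}_\alpha(Y)=\max_{0\le\zeta\le1,\ \mathbb E\zeta=\alpha}\frac{\mathbb E[\zeta Y]}{\alpha}=\int_0^T\min\Big\{1,\frac{P(Y>l)}{\alpha}\Big\}\,dl. \tag{1}$$

The case $\alpha=1$ is the expectation. By the first formula and Hölder's inequality, $\mathrm{CVaR}_\alpha$ is $\alpha^{-1/p}$-Lipschitz in $L^p$.

## 3 Problem Formulation

Let $\star\in\{\mathrm r,\mathrm b\}$. For a given task, let $V^\star_O=\inf_\pi \mathrm{CVaR}_\alpha(R^\star)$ be the optimal value with sensor $O$. A simplified sensor $\hat O$ has the same inputs and its own observation space $\hat Z$. Its *simplification error* is

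$$\mathcal E^\star(O,\hat O)=\sup_{\text{tasks of horizon }T}\ \frac1T\,\big|V^\star_O-V^\star_{\hat O}\big|.$$

Fixing the first action gives another task, so $\mathcal E^\star$ also controls the optimal Q function. Our goals are to decide when $\mathcal E^\star$ is small, and to minimize it over sensors with at most $K$ symbols.

The TV distance between belief transition models cannot answer these questions. If the posterior under $O$ has a continuous distribution and $\hat Z$ is finite, the two belief transitions are mutually singular, however accurate $\hat O$ is.

## 4 Bounds for the value function

### 4.1 CVaR bounds under a change of measure

Changing the model changes both the law of the trajectory and the beliefs along it. The following elementary bound handles both effects.

**Theorem 4.1.** *Let $P'\ll P$, $p\ge1$ and $\delta=\alpha^{-1/p}\|dP'/dP-1\|_{L^p(P)}$.*

1. *For every $Y\in[0,T]$, we have $|\mathrm{CVaR}^P_\alpha(Y)-\mathrm{CVaR}^{P'}_\alpha(Y)|\le T\delta$.*
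2. *For any random variables $C_t\in[0,1]$ and $\sigma$-fields $\mathcal F_t$,*

$$\Big|\mathrm{CVaR}^P_\alpha\Big(\sum_{t=1}^T\mathbb E_P[C_t|\mathcal F_t]\Big)-\mathrm{CVaR}^{P'}_\alpha\Big(\sum_{t=1}^T\mathbb E_{P'}[C_t|\mathcal F_t]\Big)\Big|\le2T\delta.$$

Appendix A.1 gives the proof.

### 4.2 A necessary and sufficient condition

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Consider kernels $G$ from $Z$ to $\hat Z$ and $\hat G$ from $\hat Z$ to $Z$, which translate observations without knowing the input. Define

$$\eta^{\mathrm r}=\inf_{G,\hat G}\ \sup_s\ \max\big\{h^2(O_sG,\hat O_s),\ h^2(O_s,\hat O_s\hat G)\big\},$$

$$\eta^{\mathrm b}=\inf_{G,\hat G}\ \sup_s\ h^2\big(O_s(dz)G(d\hat z|z),\ \hat O_s(d\hat z)\hat G(dz|\hat z)\big).$$

The second compares two joint laws on $Z\times\hat Z$, and the first compares only their marginals. Hence $\eta^{\mathrm r}\le\eta^{\mathrm b}$. For finite sensors both are convex programs in $(G,\hat G)$, which can be solved offline without reference to dynamics, policies or beliefs.

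**Theorem 4.2 (Criterion for safe simplification).** *For all sensors $O$ and $\hat O$,*

$$\mathcal E^{\mathrm r}\le3\sqrt{T\eta^{\mathrm r}/\alpha},\qquad \mathcal E^{\mathrm b}\le6\sqrt{T\eta^{\mathrm b}/\alpha}.$$

*If $S$ is finite and $T\ge2$, then also*

$$\mathcal E^{\mathrm r}\ge\frac1{15}\min\{1,T\eta^{\mathrm r}\},\qquad \mathcal E^{\mathrm b}\ge\frac{1-\alpha}{210}\min\{1,T\eta^{\mathrm b}\}.$$

Appendix A.2 gives the proof. The lower bounds hold for each individual pair of sensors, with constants independent of their sizes. So for fixed $\alpha<1$, along any sequence of horizons and sensors with finitely many inputs,

$$\mathcal E^\star\to0\quad\Longleftrightarrow\quad T\eta^\star\to0 .$$

The upper bounds hold policy by policy: a policy for one sensor is run with the other by translating its observations.

The difference between the two returns has a simple cause. Under the realized return, an agent may ignore information at no cost. Under the belief return, information spreads out the beliefs and can raise the CVaR, whether or not the agent acts on it. A translation must therefore neither lose information nor leave any behind.

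The proof identifies the appropriate distance between belief transitions. Equation (4) below expresses $\eta^{\mathrm b}$ through the Hellinger–Kantorovich transport distance [Chizat et al., 2018; Liero et al., 2018] between the two laws of the posterior, at the worst prior.

## 5 The smallest simplified model

### 5.1 Quantization of measures

Rounding a point of $[0,1]^d$ to one of $K$ values moves it by about $K^{-1/d}$. Rounding to cell centroids has no bias conditionally on the rounded point. Random rounding to cell vertices has no bias conditionally on the original point [Pagès and Wilbertz, 2012]. We need one discrete measure that nearly has both properties.

**Theorem 5.1.** *For every probability measure $\mu$ on $[0,1]^d$ and every $K\ge1$, there is a probability measure $\hat\mu$ on $[0,1]^d$ with at most $K$ atoms and the following property. For every $p\ge2$ and each ordering $(\mu_0,\mu_1)$ of $\mu$ and $\hat\mu$, some coupling $Y_0\sim\mu_0$, $Y_1\sim\mu_1$ satisfies*

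$$\big\|\mathbb E[Y_1-Y_0\mid Y_0]\big\|_p+\big\|\mathbb E[|Y_1-Y_0|^2\mid Y_0]\big\|_p\le C_d\,p^{5/2}K^{-2/d}.$$

Appendix A.3 gives the proof. No regularity of $\mu$ is assumed. We write a lift of $\mu$ as the law of the gradient of a convex function at a Gaussian point, and replace that function by a maximum of $K$ tangent planes.

### 5.2 Performance guarantees

Call a sensor *$(d,\Lambda)$-smooth* if

$$O_s(dz)=L_s(y(z))\,\nu(dz),$$

where $\nu$ is any probability measure, $y:Z\to[0,1]^d$ is any measurable feature map, and each $\log L_s$ is $C^2$ with gradient and Hessian bounded by $\Lambda$. The set of inputs may be continuous.

Call a sensor *smooth with $J$ pieces* if $O_s=\sum_{j\le J}q_j(s)O^j_s$, where the $O^j$ are $(d,\Lambda)$-smooth on disjoint observation sets and the mixture weights $q_j(s)$ are arbitrary.

**Theorem 5.2 (Upper bounds).** *Let $O$ be smooth with $J$ pieces. For every $K\ge1$ there are sensors $\hat O^{\mathrm r}$ and $\hat O^{\mathrm b}$, each with at most $JK$ symbols, such that for all $T$ and $\alpha$,*

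$$\mathcal E^{\mathrm r}(O,\hat O^{\mathrm r})\le C\log^3(e/\alpha)\,\sqrt T\,K^{-2/d},\qquad \mathcal E^{\mathrm b}(O,\hat O^{\mathrm b})\le C\log^{1/2}(e/\alpha)\,\sqrt T\,K^{-1/d}.$$

*The constant $C$ depends only on $d$ and $\Lambda$.*

Appendix A.4 gives the proof. The sensor $\hat O^{\mathrm b}$ is ordinary rounding. The sensor $\hat O^{\mathrm r}$ evaluates the likelihood at $K$ fixed, weighted feature values in each piece.

### 5.3 Lower bounds

Call $O$ *nondegenerate in dimension $d$* if it has $d+1$ inputs such that, under the uniform prior on them, the posterior after one observation has a bounded density on the $d$-dimensional simplex. A smooth example is $Z=[0,1]^d$ with the densities $1,\frac12+z_1,\dots,\frac12+z_d$. Another example is Gaussian noise added to $d+1$ affinely independent means in $\mathbb R^d$.

**Theorem 5.3 (Lower bounds).** *If $O$ is nondegenerate in dimension $d$, there is $c=c(O)>0$ such that for all $T\ge4$, all $\alpha$, and every sensor $\hat O$ with at most $K$ symbols,*

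$$\mathcal E^{\mathrm r}\ge c\min\{1,\sqrt T K^{-2/d}\},\qquad \mathcal E^{\mathrm b}\ge c(1-\alpha)\min\{1,\sqrt T K^{-1/d}\}.$$

*No side observation is needed, and the second bound uses a task with only $2(d+1)$ states.*

The factor $1-\alpha$ cannot be dropped, since the two objectives coincide at $\alpha=1$.

**Corollary 5.4.** *Let $O$ be a $(d,\Lambda)$-smooth sensor, or any sensor with $d+1$ inputs, or a Gaussian sensor $N(m(s),I_d)$ with bounded $m$. Up to factors polylogarithmic in $T/(\alpha\epsilon)$, error $\epsilon\in(0,1)$ is achieved with*

$$(T/\epsilon^2)^{d/4}\ \text{symbols for }R^{\mathrm r},\qquad (T/\epsilon^2)^{d/2}\ \text{symbols for }R^{\mathrm b}.$$

*If $O$ is nondegenerate in dimension $d$, $T\ge4$, $\alpha\le1/2$, and $\epsilon$ is below a constant depending on $O$, then these numbers are necessary up to a constant factor.*

Appendix A.5 proves both statements. For comparison, adding up the one-step TV errors of a grid gives an error of order $TK^{-1/d}/\alpha$, which calls for $(T/\alpha\epsilon)^d$ symbols.

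## 6 Conclusions

A simplified observation model is safe for all tasks up to a horizon of order $1/\eta^\star$ and, with finitely many inputs, no further. For $d$-dimensional features, the smallest safe model has about $T^{d/4}$ symbols when risk is measured on realized costs and $T^{d/2}$ when it is measured on belief costs.

These results concern one offline model that serves every task. A model built for a single task, or a planner that samples the original model online [Lim et al., 2023], may need fewer observations. We have not optimized the dependence on $\alpha$ or $d$, nor analyzed the running time of the offline construction. Our lower bounds for realized costs use state spaces that grow with $T$, and we leave open the rate for a fixed number of states.

## A Appendix

### A.1 Proofs of section 4.1

*Proof of Theorem 4.1.* Let $D=dP'/dP$. For every event $E$, Hölder's inequality gives

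$$|P'(E)-P(E)|\le\delta\,\alpha^{1/p}P(E)^{1-1/p}.$$

If $P(E)\le\alpha$, the right side is at most $\delta\alpha$. If $P(E)>\alpha$, then $P'(E)\ge(1-\delta)P(E)$. In both cases $\min\{1,P(E)/\alpha\}$ and $\min\{1,P'(E)/\alpha\}$ differ by at most $\delta$. Part 1 follows from (1).

Let $m_t$ and $m'_t$ be $[0,1]$-valued versions of the two conditional expectations. Since $\mathbb E_P[D(C_t-m'_t)|\mathcal F_t]=0$,

$$m_t-m'_t=\mathbb E_P[(1-D)(C_t-m'_t)\mid\mathcal F_t].$$

Thus $\|m_t-m'_t\|_{L^p(P)}\le\|D-1\|_{L^p(P)}$, and replacing $\sum m_t$ by $\sum m'_t$ changes the CVaR under $P$ by at most $T\delta$. Now apply part 1 to $\sum m'_t$. ∎

### A.2 Proofs of section 4.2

**Upper bounds.** Suppose two sensors on a common space satisfy $h^2\le\eta$ at every input. Run them with the same task and policy, and let $P,P'$ be the trajectory laws. Integrating $\sqrt{dP\,dP'}$ backward, one step at a time, gives

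$$h^2(P,P')\le1-(1-\eta)^T\le T\eta.$$

For $M=(P+P')/2$ we have

$$\Big\|\frac{dP}{dM}-1\Big\|^2_{L^2(M)}=\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le2h^2(P,P'),$$

and the same holds for $P'$. Compare both laws with $M$, using Theorem 4.1 with $p=2$. After division by $T$, the CVaRs differ by at most $2\sqrt{2T\eta/\alpha}$ for $R^{\mathrm r}$ and $4\sqrt{2T\eta/\alpha}$ for $R^{\mathrm b}$.

Now fix $G,\hat G$ and a policy $\hat\pi$ for $\hat O$. Let $\pi$ be the policy for $O$ that draws $\hat z_t\sim G(\cdot|z_t)$ and feeds it to $\hat\pi$.

For $R^{\mathrm r}$, apply the preceding bound to $\hat\pi$ and the sensors $OG$ and $\hat O$.

For $R^{\mathrm b}$, apply it to the two sensors on $Z\times\hat Z$ in the definition of $\eta^{\mathrm b}$, with $\hat\pi$ reading the second coordinate. In the first sensor, $\hat z$ is obtained from $z$ by private randomness, so the beliefs are those of $(O,\pi)$. In the second, $z$ is obtained from $\hat z$ in this way, so the beliefs are those of $(\hat O,\hat\pi)$.

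Exchanging the roles of the sensors and optimizing over $G,\hat G$ proves the upper bounds.

The lower bounds use two lemmas. The first is the Le Cam–Birgé test against a convex set [Birgé, 1984]. We write $\mu(f)=\int f\,d\mu$.

**Lemma A.1.** *Let $\hat\mu$ be a probability measure on a finite set, and let $\mathcal N$ be a compact convex set of nonnegative measures on it. If $\omega>\max_{n\in\mathcal N}\sum_i\sqrt{\hat\mu(i)n(i)}$, there is a function $\varphi>0$ with $\hat\mu(1/\varphi)\le\omega$ and $n(\varphi)\le\omega$ for all $n\in\mathcal N$.*

*Proof.* We have $2\sum_i\sqrt{\hat\mu(i)n(i)}=\inf_{\varphi>0}[\hat\mu(1/\varphi)+n(\varphi)]$. The bracket is convex in $\varphi$ and affine in $n$. By the minimax theorem, some $\varphi$ satisfies $\hat\mu(1/\varphi)+\max_n n(\varphi)\le2\omega$. The product of these two terms is then at most $\omega^2$. Rescale $\varphi$ so that the first equals $\omega$. ∎

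**Lemma A.2.** *Let $\theta$ be a fair bit, let data have law $P_\theta$, and let $W$ be the posterior probability that $\theta=1$. Then*

$$\mathrm{CVaR}_\alpha(W)\ge\frac12+\frac{1-\alpha}4\,\mathrm{TV}(P_0,P_1),$$

*where $\mathrm{TV}(P_0,P_1)=\sup_E|P_0(E)-P_1(E)|$.*

*Proof.* Let $E=\{W>1/2\}$ and take $\zeta=\alpha+\alpha(1-\alpha)(1_E-P(E))$ in (1). This gives $\frac12+(1-\alpha)\mathbb E(W-\frac12)^+$. Finally, $\mathbb E(W-\frac12)^+=\frac14\int(dP_1-dP_0)^+$. ∎

Assume first that $Z$ and $\hat Z$ are finite. We may suppose $\eta^\star>0$. Fix $\omega\in(1-\eta^\star,1)$ and put $m=\lfloor T/2\rfloor\ge T/3$. We use the inequalities

$$\frac1{1+x}\le\frac{1+1/x}4,\qquad 1-\frac1{1+x}\le\frac{1+x}4\qquad(x>0). \tag{2}$$

**Lower bound for the realized return.** The two kernels in $\eta^{\mathrm r}$ are optimized separately. By symmetry, assume $\eta^{\mathrm r}=\min_G\max_sh^2(O_sG,\hat O_s)$. The minimax theorem gives a prior $\lambda$ on $S$ such that

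$$\sum_{s,i}\sqrt{\lambda(s)\hat O_s(i)\cdot\lambda(s)(O_sG)(i)}\le1-\eta^{\mathrm r}\quad\text{for every }G.$$

Apply Lemma A.1 on $S\times\hat Z$ to obtain $\varphi(s,i)$.

Consider the following task. At each step $t\le m$, a fresh input $s_t\sim\lambda$ is drawn and the agent chooses $a_t\in\hat Z$. The state records these pairs. Put

$$\Pi=\prod_{t\le m}\varphi(s_t,a_t),\qquad\chi=\frac1{1+\Pi}.$$

With probability $\alpha\chi$, each of the remaining $T-m$ steps costs $1$. All other costs vanish. By (1), the CVaR of any policy is $(T-m)\mathbb E\chi$.

With $\hat O$, the policy $a_t=\hat z_t$ has $\mathbb E\Pi^{-1}\le\omega^m$. With $O$, conditionally on the past, any policy draws $a_t$ from $z_t$ through some kernel $G$, so $\mathbb E\Pi\le\omega^m$. By (2), $\mathbb E\chi$ is at most $(1+\omega^m)/4$ in the first case and at least $1-(1+\omega^m)/4$ in the second. Therefore

$$\mathcal E^{\mathrm r}\ge\tfrac14(1-\omega^m). \tag{3}$$

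**Lower bound for the belief return.** The quantity $h^2$ in the definition of $\eta^{\mathrm b}$ is jointly convex in $(G,\hat G)$. The minimax theorem therefore gives a prior $\lambda$ under which its average over $s$ is at least $\eta^{\mathrm b}$ for all $G,\hat G$.

Under this prior, let $\mu,\hat\mu$ be the laws of the two observations, and discard observations of probability zero. Let $b_z,\hat b_i$ be the posteriors on $S$, and put $\rho(z,i)=\sum_s\sqrt{b_z(s)\hat b_i(s)}$. Then

$$\max_{G,\hat G}\ \sum_{z,i}\sqrt{\mu(z)G(i|z)\,\hat\mu(i)\hat G(z|i)}\ \rho(z,i)=1-\eta^{\mathrm b}. \tag{4}$$

Define $n_G(i)=\sum_z\mu(z)G(i|z)\rho(z,i)^2$. Choosing $\hat G(z|i)$ proportional to $\mu(z)G(i|z)\rho(z,i)^2$ in (4) shows that

$$\sum_i\sqrt{\hat\mu(i)n_G(i)}\le1-\eta^{\mathrm b}\quad\text{for every }G.$$

Since $n_G$ is linear in $G$, Lemma A.1 provides a function $\varphi(i)$. By Jensen's inequality,

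$$\hat\mu(\varphi^{-1/2})\le\sqrt\omega,\qquad\sum_{z,i}\mu(z)G(i|z)\rho(z,i)\sqrt{\varphi(i)}\le\sqrt\omega\quad\text{for every }G. \tag{5}$$

*The task.* The state contains a hidden fair bit $\theta$. At each step $t\le m$, a fresh input $s_t\sim\lambda$ is drawn and the agent chooses $a_t\in\hat Z$ at no cost. The next side observation shows a value $v_t\in S$. If $\theta=0$, then $v_t=s_t$. If $\theta=1$, then $v_t$ is a fresh draw from $\hat b_{a_t}$.

After step $m$ the input is constant. At step $m+1$ the agent also sees an independent coin that shows heads with probability $\alpha/2$. Put

$$\Pi=\prod_{t\le m}\sqrt{\varphi(a_t)},\qquad\chi=\frac1{1+\Pi}.$$

Each of the last $T-m$ steps costs $\frac12+\frac{1-\alpha}4\chi$ on heads and $\theta$ on tails. Thus $R^{\mathrm b}=(T-m)B$, where $B=\frac12+\frac{1-\alpha}4\chi$ on heads, and on tails $B$ is the posterior probability $W$ that $\theta=1$.

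*With $\hat O$.* Play $a_t=\hat z_t$. Then $v_t$ has the same conditional law under both values of $\theta$, so $W=\frac12$. By (2) and (5),

$$\mathrm{CVaR}_\alpha(B)=\frac12+\frac{1-\alpha}8\,\mathbb E\chi\le\frac12+\frac{1-\alpha}8\cdot\frac{1+\omega^{m/2}}4.$$

*With $O$.* Fix any policy and let $\pi_t$ be its conditional action probabilities. The laws of $(z_t,a_t,v_t)_{t\le m}$ given $\theta$ are

$$P_0=\prod_t\mu(z_t)\,\pi_t(a_t|\text{past},z_t)\,b_{z_t}(v_t),\qquad P_1=\prod_t\mu(z_t)\,\pi_t(a_t|\text{past},z_t)\,\hat b_{a_t}(v_t).$$

Summing backward in time and using (5) gives $\sum\sqrt{P_0P_1}\,\Pi\le\omega^{m/2}$.

Let $\tau=\mathrm{TV}(P_0,P_1)$. The law $(P_0+P_1)/2$ is the sum of a measure of mass $\tau$ and the measure $\min\{P_0,P_1\}\le\sqrt{P_0P_1}$. Hence (2) yields

$$\mathbb E(1-\chi)\le\tau+\frac{1+\omega^{m/2}}4.$$

Let $\alpha'=\alpha/(2-\alpha)\le\alpha$. In (1), take $\zeta=1$ on heads, and on tails take the maximizer for $\mathrm{CVaR}_{\alpha'}(W)$. Then $\mathbb E\zeta=\alpha$, and Lemma A.2 gives

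$$\mathrm{CVaR}_\alpha(B)\ge\frac12\mathbb E[B|\text{heads}]+\frac12\mathrm{CVaR}_{\alpha'}(W)\ge\frac12+\frac{1-\alpha}8(\mathbb E\chi+\tau)\ge\frac12+\frac{1-\alpha}8\Big(1-\frac{1+\omega^{m/2}}4\Big).$$

Subtracting the two estimates, we obtain

$$\mathcal E^{\mathrm b}\ge\frac{1-\alpha}{32}(1-\omega^{m/2}). \tag{6}$$

Let $\omega\downarrow1-\eta^\star$ in (3) and (6). The stated constants follow from $m\ge T/3$ and $1-e^{-x/k}\ge(1-e^{-1/k})\min\{1,x\}$, with $k=3$ and $k=6$.

**General observation spaces.** Let $\nu$ be the average of the finitely many $O_s$. Partition $Z$ into finitely many cells on which every density $dO_s/d\nu$ varies by at most $\gamma$. Let $q$ report the cell, and let $U$ resample from $\nu$ within the cell. Then $h^2(O_s,O_sqU)\le\gamma$. Define $\hat q,\hat U$ for $\hat O$ in the same way.

The kernels $q,U$ show that $\eta^{\mathrm b}(O,Oq)\le\gamma$. By the upper bounds, $\mathcal E^\star(O,Oq)\to0$ as $\gamma\to0$, and likewise for $\hat O$.

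Given kernels $G,\hat G$ for the finite pair $(Oq,\hat O\hat q)$, use $qG\hat U$ and $\hat q\hat GU$ for the original pair. The triangle and data processing inequalities for $h$ give

$$\sqrt{\eta^\star(O,\hat O)}\le\sqrt{\eta^\star(Oq,\hat O\hat q)}+2\sqrt\gamma.$$

Apply the finite case and let $\gamma\to0$. This completes the proof of Theorem 4.2. ∎

### A.3 Proofs of section 5.1

*Proof of Theorem 5.1.* Put $\beta=49d(4/K)^{2/d}$. If $\beta>1$, any point mass satisfies the claim, so assume $\beta\le1$. Let $\Phi(y)=(y,|y|^2)\in\mathbb R^{d+1}$. The set $\Phi([0,1]^d)$ has diameter at most $2d$.

By the theorem of Brenier [1991], there is a convex function $\psi$ on $\mathbb R^{d+1}$ whose gradient maps the standard Gaussian law to the image of $\mu$ under $\Phi$. The Gaussian law has a positive density and the gradient is bounded almost everywhere, so $\psi$ is finite and Lipschitz. On a set $\Omega$ of full measure, $\psi$ is differentiable and $\nabla\psi(\xi)=\Phi(y)$ for some $y=y(\xi)\in[0,1]^d$.

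**Step 1: tangent planes.** We adapt the net argument of Dudley [1974], using a net in dimension $d$ although $\psi$ has $d+1$ variables. For $\xi,\xi'\in\Omega$, the error at $\xi$ of the tangent plane at $\xi'$ is nonnegative and at most

$$e(\xi,\xi')=\langle\xi-\xi',\Phi(y)-\Phi(y')\rangle.$$

Fix $r\in\{1,2,4,\dots\}$ with $r\le1/\beta$. For $\xi=(x,t)\in\Omega$ with $x\in\mathbb R^d$ and $|\xi|\le r$, define

$$\sigma=x+2(t+r)y,\qquad n(\xi)=\sigma+ry\in\mathbb R^d.$$

Then $|n(\xi)|\le6r\sqrt d$. For two such points, expanding the inner product gives

$$\langle\sigma-\sigma',y-y'\rangle=e(\xi,\xi')+(t+t'+2r)|y-y'|^2\ge e(\xi,\xi').$$

Since $|a+b|^2\ge4\langle a,b\rangle$, it follows that $e(\xi,\xi')\le|n(\xi)-n(\xi')|^2/(4r)$.

Select a maximal set of these points whose images under $n$ are more than $2\sqrt{\beta r^3}$ apart. Comparing volumes bounds its size by

$$\big(1+6\sqrt{d/(\beta r)}\big)^d\le\big(49d/(\beta r)\big)^{d/2}.$$

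At every $\xi\in\Omega$ with $|\xi|\le r$, some selected tangent plane has error at most $\beta r^2$.

Let $\hat\psi$ be the maximum of the planes selected for all $r$. There are at most $4(49d/\beta)^{d/2}=K$ of them. If $|\xi|$ is at most the largest radius, the error is at most $\beta\max\{1,4|\xi|^2\}$. Otherwise $|\xi|\ge\max\{1,1/(2\beta)\}$, and any plane selected for $r=1$ has error at most $4d|\xi|\le8d\beta|\xi|^2$. By continuity, for all $\xi$,

$$0\le\psi(\xi)-\hat\psi(\xi)\le\Gamma(\xi):=8d\beta(1+|\xi|^2).$$

From now on $\xi$ is standard Gaussian. Almost surely $\nabla\hat\psi(\xi)=\Phi(\hat Y)$, where $\hat Y$ takes at most $K$ values. Let $\hat\mu$ be the law of $\hat Y$.

**Step 2: convex test functions.** Let $(\psi_0,\psi_1)$ be either ordering of $\psi$ and $\hat\psi$. Put $X_j=\nabla\psi_j(\xi)$ and $w=2\Gamma(\xi)|\xi|+|\nabla\Gamma(\xi)|$. We claim that every convex, Lipschitz, $C^1$ function $F$ satisfies

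$$\mathbb EF(X_0)-\mathbb EF(X_1)\le\mathbb E\big[w\,|\nabla F(X_0)|\big]. \tag{7}$$

Let $g=\psi_0-\psi_1+\Gamma$, so that $0\le g\le2\Gamma$, and let $V=\nabla F\circ\nabla\psi_0$. Define $V_k$ in the same way from mollifications $F_k$ and $\psi_{0,k}$. Both have positive semidefinite Hessians, so

$$\operatorname{div}V_k=\operatorname{tr}\big(\nabla^2F_k(\nabla\psi_{0,k})\,\nabla^2\psi_{0,k}\big)\ge0.$$

The function $g$ is locally Lipschitz, and $g$ and $\nabla g$ grow polynomially. Gaussian integration by parts gives

$$\mathbb E\langle V_k,\nabla g\rangle=\mathbb E[g\langle V_k,\xi\rangle]-\mathbb E[g\operatorname{div}V_k]\le\mathbb E[g\langle V_k,\xi\rangle].$$

The fields $V_k$ are uniformly bounded and converge to $V$ almost everywhere, so the inequality holds for $V$. By convexity of $F$,

$$\mathbb EF(X_0)-\mathbb EF(X_1)\le\mathbb E\langle V,\nabla g-\nabla\Gamma\rangle\le\mathbb E\langle V,g\xi-\nabla\Gamma\rangle.$$

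This proves (7).

**Step 3: the couplings.** We use the following case of Theorem 2.11(3) of Gozlan et al. [2017]:

$$\inf_{\text{couplings}}\mathbb E\big|X_0-\mathbb E[X_1|X_0]\big|^p=\sup_f\big\{\mathbb EQf(X_0)-\mathbb Ef(X_1)\big\}.$$

Here $f$ ranges over convex Lipschitz functions bounded below, and $Qf(x)=\inf_v\{f(x-v)+|v|^p\}$.

For such an $f$, let $F(x)=\min_v\{f(x-v)+2|v|^p\}$, with unique minimizer $v(x)$. The function $F$ is convex and Lipschitz. At $x$ it is touched from above by the differentiable function $x'\mapsto f(x-v(x))+2|v(x)+x'-x|^p$. Hence $F$ is differentiable everywhere, and thus $C^1$, with $|\nabla F|=2p|v|^{p-1}$.

Moreover $F\le f$ and $Qf\le F-|v|^p$. Writing $v=v(X_0)$ and using (7), we get

$$\mathbb EQf(X_0)-\mathbb Ef(X_1)\le\mathbb E\big[2pw|v|^{p-1}-|v|^p\big]\le\mathbb E(2pw)^p.$$

Gaussian moment bounds give $\|w\|_p\le C_d\,p^{3/2}\beta$. So there is a coupling of $Y_0$ and $Y_1$ for which

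$$(B_1,B_2):=\mathbb E[\Phi(Y_1)|Y_0]-\Phi(Y_0)\in\mathbb R^d\times\mathbb R$$

has $L^p$ norm at most $3p\|w\|_p\le C'_d\,p^{5/2}\beta$. The theorem follows from the identities

$$\mathbb E[Y_1-Y_0|Y_0]=B_1,\qquad\mathbb E[|Y_1-Y_0|^2|Y_0]=B_2-2\langle Y_0,B_1\rangle.\qquad∎$$

### A.4 Proofs of section 5.2

**Lemma A.3.** *Let $p=2+\log(1/\alpha)$. Suppose $O'_s\ll O_s$ and $\|dO'_s/dO_s-1\|_{L^p(O_s)}\le\kappa$ for all $s$. For every task, every policy and either return, the CVaRs under $O$ and $O'$, divided by $T$, differ by at most $8\kappa\sqrt{pT}$.*

*Proof.* The claim is trivial unless $pT\kappa^2\le1$. Let $D_t$ be the likelihood ratio of the trajectory laws up to step $t$. Under $O$ it is a martingale with $\|D_t-D_{t-1}\|_p\le\kappa\|D_{t-1}\|_p$.

An inequality of Rio [2009] states that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ when $p\ge2$ and $\mathbb E[Y|X]=0$. Applied to $D_t$, it gives $\|D_t\|_p^2\le(1+p\kappa^2)^t$. Applied to $D_t-1$, it then gives

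$$\|D_T-1\|_p^2\le(1+p\kappa^2)^T-1\le2pT\kappa^2.$$

Apply Theorem 4.1, noting that $\alpha^{-1/p}\le e$ and $2\sqrt2\,e<8$. ∎

*Proof of Theorem 5.2.* We simplify each piece separately, keeping its label and its weight $q_j(s)$. If the hypothesis of Lemma A.3 holds on every piece, it holds for the mixture. We may therefore assume $J=1$. Since $\int L_s(y(z))\nu(dz)=1$, smoothness implies that $1/C\le L_s\le C$ and that the first two derivatives of $L_s$ are bounded by $C$.

**Realized return.** Let $\mu$ be the law of $y(z)$ under $\nu$, and take $\hat\mu=\sum_iw_i\delta_{y_i}$ from Theorem 5.1. Define

$$\hat O_s(i)=\frac{w_iL_s(y_i)}{N_s},\qquad N_s=\sum_iw_iL_s(y_i)\in[1/C,C].$$

Take $p$ as in Lemma A.3 and put $\kappa=p^{5/2}K^{-2/d}$. For either coupling in Theorem 5.1, Taylor's formula gives

$$\big\|\mathbb E[L_s(Y_1)|Y_0]-L_s(Y_0)\big\|_p\le C\kappa\quad\text{for all }s. \tag{8}$$

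In particular, $|N_s-1|\le C\kappa$.

Write $Y\sim\mu$ and $\hat Y\sim\hat\mu$. Define two kernels:

- Using the coupling with $Y_0=Y$, let $\hat G(\cdot|i)$ draw $Y$ given $\hat Y=y_i$, and then draw $z$ from $\nu$ given $y(z)=Y$.
- Using the coupling with $Y_0=\hat Y$, let $G(\cdot|z)$ draw the index of $\hat Y$ given $Y=y(z)$.

Under the respective couplings,

$$\frac{d(\hat O_s\hat G)}{dO_s}=\frac{\mathbb E[L_s(\hat Y)|Y]}{N_sL_s(Y)},\qquad\frac{d(O_sG)}{d\hat O_s}=\frac{N_s\,\mathbb E[L_s(Y)|\hat Y]}{L_s(\hat Y)}.$$

By (8), these ratios are within $C\kappa$ of $1$ in $L^p(O_s)$ and $L^p(\hat O_s)$ respectively. An agent can apply a kernel to its own observations, so $V^{\mathrm r}_{\hat O}\le V^{\mathrm r}_{\hat O\hat G}$ and $V^{\mathrm r}_O\le V^{\mathrm r}_{OG}$. Two applications of Lemma A.3 give $\mathcal E^{\mathrm r}\le Cp^3\sqrt TK^{-2/d}$.

**Belief return.** Divide $[0,1]^d$ into $\lfloor K^{1/d}\rfloor^d$ equal cubes. Let $q$ report the cube containing $y(z)$, and let $U$ resample from $\nu$ given that cube. The kernels $q,U$ show that $\eta^{\mathrm b}(OqU,Oq)=0$, so these two sensors have the same optimal values. Also $|d(O_sqU)/dO_s-1|\le CK^{-1/d}$ pointwise. Lemma A.3 gives the claim for $\hat O^{\mathrm b}=Oq$. ∎

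### A.5 Proofs of section 5.3

*Proof of Theorem 5.3.* Use the $n=d+1$ inputs from the definition of nondegeneracy, with the uniform prior. Let $b=b(z)$ be the posterior under $O$, and let $F$ be the set of at most $K$ posteriors under $\hat O$. Since $b$ has a bounded density, $P(\operatorname{dist}(b,F)\le r)\le CKr^d$. Hence

$$\mathbb E\operatorname{dist}(b,F)\ge cK^{-1/d},\qquad\mathbb E\operatorname{dist}(b,F)^2\ge c^2K^{-2/d}. \tag{9}$$

We also use the standard bound, with a universal constant $c_0>0$ (see Kontorovich [2025]),

$$\mathrm{TV}\big(\mathrm{Bin}(m,p),\mathrm{Bin}(m,p')\big)\ge c_0\min\{1,\sqrt m\,|p-p'|\}. \tag{10}$$

The likelihood ratio is monotone, so this distance is attained by an event of the form $\{\text{count}<l\}$.

**Realized return.** In one round, a fresh input $s$ is drawn and the agent chooses $a$ from a closed subset $A$ of the simplex. It succeeds with probability $1-\frac12|e_s-a|^2$, where $e_s$ is the $s$-th vertex. Under either sensor, the best success probability is

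$$\tfrac12\,\mathbb E\big[1+|b|^2-\operatorname{dist}(b,A)^2\big],$$

computed with that sensor's posterior.

Under $\hat O$ this probability is the same for $A=F$ and for the whole simplex. Under $O$ the two values differ by $\frac12\mathbb E\operatorname{dist}(b,F)^2$. By (9), for one of these two action sets the best probabilities $p$ and $\hat p$ of the two sensors differ by at least $c^2K^{-2/d}/4$.

Play $m=\lfloor T/2\rfloor$ rounds with that action set, and let the state count the successes. If the count is below $l$, then with probability $\alpha$ each remaining step costs $1$. All other costs vanish. The CVaR is $(T-m)P(\text{count}<l)$.

Under $O$, each round succeeds with conditional probability at most $p$. So the count is stochastically at most $\mathrm{Bin}(m,p)$, and the greedy policy attains this law. The same holds under $\hat O$ with $\hat p$. Choosing $l$ to attain (10) proves the first bound.

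**Belief return.** The state is $(\theta,s)$, where $\theta$ is a fixed fair bit, and the action set is $F$. There are $m=\lfloor T/4\rfloor$ cost-free rounds of two steps each.

1. A fresh input $s$ is drawn. The agent sees $z$ and plays $a\in F$.
2. The input stays equal to $s$ if $\theta=0$, and is redrawn from the distribution $a$ if $\theta=1$. The agent sees $z'$, and its action has no effect.

Afterwards the input is constant and each step costs $\theta$. So $R^{\mathrm b}=(T-2m)W$, where $W$ is the final posterior probability that $\theta=1$.

With $\hat O$, the agent can play its posterior on $s$ in every round. The law of its history then does not depend on $\theta$, and $W=\frac12$.

With $O$, we show that no policy can avoid learning about $\theta$. The matrix $\Sigma=\mathbb E[bb^\top]$ is invertible, because $b$ has a density on the simplex. The function $k(z)=(n\Sigma)^{-1}b(z)$ is bounded in norm by some $k_0$. The density of $O_s$ with respect to the marginal law of $z$ is $n\langle b,e_s\rangle$, so $\mathbb E[k(z)|s]=e_s$.

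In each round define

$$v=\operatorname{dist}(b,F)\,\frac{b-a}{|b-a|^2},$$

with $v=0$ if $b=a$. Since $a\in F$, we have $|v|\le1$. From the history, generate an auxiliary bit that equals $1$ with probability

$$\frac12+\frac{\langle v,k(z')-a\rangle}{2(k_0+1)}.$$

Given the past, $z$ and $a$, the mean of $k(z')$ is $a$ when $\theta=1$ and $b$ when $\theta=0$. Thus, for every policy, the auxiliary bits are independent given $\theta$. Their mean is $\frac12$ when $\theta=1$, and is

$$\frac12+\frac{\mathbb E\operatorname{dist}(b,F)}{2(k_0+1)}$$

when $\theta=0$. By data processing, (9) and (10), the two laws of the history are at TV distance at least $c'\min\{1,\sqrt TK^{-1/d}\}$. Lemma A.2 proves the second bound. ∎

*Proof of Corollary 5.4.* Necessity follows from Theorem 5.3, and the smooth case follows from Theorem 5.2.

For the other two cases, put $\gamma=\alpha\epsilon^2/(144T)$. Suppose that under each input we move probability at most $\gamma$ to a new symbol. The identity kernels give $\eta^{\mathrm b}\le\gamma$, so by Theorem 4.2 this costs an error of at most $\epsilon/2$. The new symbol is a smooth piece by itself. It remains to divide the rest into polylogarithmically many smooth pieces.

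*Sensors with $n=d+1$ inputs.* Let $f_s\le n$ be the density of $O_s$ with respect to the average $\nu$ of all the $O_s$. Under input $s$, move the mass of $\{f_s<\gamma\}$ to the new symbol. Partition $Z$ according to a maximizer $s^*$ of $f_s$, the set of $s$ with $f_s<\gamma$, and the integer parts of $\log(f_{s^*}/f_s)$ for the other $s$. This gives $O(\log^d(n/\gamma))$ pieces. On each piece, take the base measure proportional to $f_{s^*}\nu$, and take the fractional parts of these logarithms as the features. There are at most $d$ of them, and the log-likelihoods are affine in them with gradient at most $1$.

*Gaussian sensors.* Let $|m(s)|\le M$. Keep the unit lattice cubes that meet the ball of radius $M+C_d\sqrt{\log(1/\gamma)}$, and move the remaining mass to the new symbol. On each cube, take the base measure proportional to $e^{-|z|^2/2}dz$, and take the position within the cube as the feature. The log-likelihoods are affine with gradient at most $M$.

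In both cases, Theorem 5.2 with target error $\epsilon/2$ completes the proof. ∎
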